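# Size and Strength of Hub Covering Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wagner's aggregated formulation of the single allocation hub covering problem has $O(n^3)$ inequalities for $n$ nodes. We show that, in the worst case, every linear formulation which is at least as strong needs $\Omega(n^3)$ inequalities. This holds for every discount factor in $(0,1]$, with arbitrary additional variables, and already in the Euclidean plane. We then allow the aggregated constraints to be violated by a tolerance $\delta\le 1/8$. For general metric costs, the worst-case number of inequalities needed is $n^2\min\{n,\delta^{-2}\}$, up to polylogarithmic factors in $n$. The upper bound comes from a new formulation that compares fingerprints of hub radii.

*Key words:* hub location, hub covering, integer programming, facets, extended formulations, lower bounds

## 1 Introduction

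In a hub-and-spoke network with single allocation, each node sends and receives its traffic through one hub, and travel between hubs is discounted. The *hub covering problem* (HCoP) asks for the fewest hubs with which all origin-destination paths meet a given length bound. It models delivery guarantees, and it also serves as a subroutine for hub center problems.

The problem was introduced in 1994 by Campbell [5]. In 2003, Kara and Tansel [14] gave a more effective linear model. Wagner [20] used preprocessing to identify incompatible pairs of allocations, and aggregated the resulting $O(n^4)$ constraints. Ernst et al. [7] proposed a radius formulation with only $O(n^2)$ constraints. The approximability of several variants was recently studied by Jaehn and Jost [13].

Hamacher and Meyer [11] examined the aggregated model, which they call HCoP-W2. They gave conditions under which its $O(n^3)$ constraints define facets, and used it within a binary search for the $p$-hub center problem. In their tests it was faster than the smaller radius model of HCoP on most instances. They named better covering formulations as a way to improve their algorithm.

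This raises the question whether the strength of HCoP-W2 can be had at the size of the radius model. Counting facets does not answer it, since additional variables can replace many inequalities by few. To our knowledge, the only lower bound available so far is the dimension of the polyhedron, which is less than $n^2$ [11, Theorem 2].

In this paper we determine the worst-case trade-off between size and strength up to logarithmic factors. Size means the number of inequalities, and strength means inclusion of LP relaxations. Full strength requires cubic size, even in the plane. For general metric costs, the size stays nearly cubic if the aggregated constraints may be violated by $n^{-1/2}$. For tolerances $\delta$ between $n^{-1/2}$ and $1/8$, it decreases like $n^2/\delta^2$.

Our lower bounds use the factorization method of Yannakakis [21], in the approximate form of Braun et al. [4]. Polynomial lower bounds of this kind are known for other polyhedra, such as bipartite stable set polytopes [3] and the spanning tree polytope [22]. Pokutta [17] treats symmetric approximations of the latter. Our cubic bound is obtained from a fooling set (see [9]). Amano [2] constructed abstract 0/1 matrices with fooling sets of order $\mathrm{rank}^{3/2}$, and Shigeta and Amano [19] raised the exponent to $2-o(1)$. Here the exponent $3/2$ has to be realized by hub covering constraints. For positive tolerances the relevant matrix has no zero entries, and a different argument is needed.

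Section 2 defines the models and states the main theorem. The lower bounds are proved in Section 3. Section 4 contains the new formulation, and Section 5 lists some open questions.

## 2 Model formulations

An instance consists of $n$ nodes, symmetric costs $c_{ij}$ satisfying the triangle inequality, a discount factor $\alpha\in(0,1]$ and a cover radius $\beta\ge\alpha\max_{i,j}c_{ij}$. A *solution* selects hubs and allocates every node to one hub, each hub being allocated to itself. If $i$ is allocated to $k$ and $j$ to $m$, where $i=j$ is allowed, we require
$$c_{ik}+\alpha c_{km}+c_{jm}\le\beta .$$
We identify a solution with its 0/1 vector $x$, where $x_{ik}=1$ means that $i$ is allocated to $k$. We write $[N]=\{1,\dots,N\}$ and denote the indicator of a statement by $\mathbf 1(\cdot)$.

### 2.1 The aggregated formulation

Following [11,20], the set of *valid allocations* is
$$VA=\{(i,k):\ 2c_{ik}\le\beta,\ \ c_{ik}+\alpha\max_j c_{kj}\le\beta\}.$$
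By the triangle inequality, solutions use only valid allocations. Two valid allocations $(i,k)$ and $(j,m)$ with $i\ne j$ are *incompatible* if $c_{ik}+\alpha c_{km}+c_{jm}>\beta$. Every pair $(k,k)$ is valid and is incompatible with no valid allocation. Let $M(i,k,j)$ be the set of all $m$ such that $(j,m)$ is valid and incompatible with $(i,k)$.

**HCoP-W2:** minimize $\sum_k x_{kk}$ over $x\in\{0,1\}^{VA}$ subject to
$$\sum_{k:(i,k)\in VA}x_{ik}=1\qquad\forall\, i\tag{1}$$
$$0\le x_{ik}\le x_{kk}\qquad\forall\,(i,k)\in VA\tag{2}$$
$$x_{ik}+\sum_{m\in M(i,k,j)}x_{jm}\le1\qquad\forall\,(i,k)\in VA,\ j\ne i\tag{3}$$

Constraints (3) are the aggregated constraints (26) and (27) of [11]. There, pairs with $k=j$ or $m=i$ are not counted as incompatible. Our results hold for both conventions: the upper bound is proved for the larger sets $M(i,k,j)$, and the omitted terms vanish on all solutions used in the lower bounds.

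### 2.2 Size and accuracy

A *formulation* of an instance is a system of linear equations and inequalities in $x$ and any further real variables, such that every solution $x$ extends to a feasible point. Its *size* is the number of inequalities, including bounds on variables. The system may depend on the instance in any way. In particular, the LP relaxation of a mixed integer model that retains all solutions is a formulation.

A formulation is *$\delta$-accurate* if all its feasible points satisfy (1), (2), and (3) with right-hand side $1+\delta$. Thus 0-accurate means at least as strong as HCoP-W2. For $\delta<1$, requiring $x$ to be binary in a $\delta$-accurate formulation gives an exact model of HCoP.

Accuracy can also be expressed through LP bounds. Call $\sum_{i\ne k}w_{ik}x_{ik}$ with $w\ge0$ a *savings function*.

**Proposition 1** *A formulation implying (1) and (2) is $\delta$-accurate if and only if the maximum of every savings function over it is at most $1+\delta$ times the maximum over (1)–(3).*

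**PROOF.** Take a point of a $\delta$-accurate formulation. Divide all $x_{ik}$ with $i\ne k$ by $1+\delta$, and increase the $x_{kk}$ to restore (1). This preserves (2). The new point satisfies (3), because the left-hand side of (3) is a savings function if $i\ne k$, and is just $x_{kk}$ otherwise. For the converse, apply the assumption to these left-hand sides. $\square$

For $w\equiv1$, the savings function equals $n$ minus the number of hubs. No lower bound beyond $O(n^2)$ can hold for this objective alone, since one additional inequality can state its optimal value.

For fixed $\alpha$, let $s(n,\delta)$ be the smallest number such that every instance with at most $n$ nodes has a $\delta$-accurate formulation of at most this size.

**Theorem 2** *Let $\alpha\in(0,1]$.*

*(a) $s(n,0)=\Theta(n^3)$, and the lower bound holds for points in the Euclidean plane.*

*(b) There are absolute constants $C_1,C_2>0$ such that, for all sufficiently large $n$ and all $0<\delta\le1/8$,*
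$$C_1\,\frac{n^2\min\{n,\delta^{-2}\}}{\log^2 n}\ \le\ s(n,\delta)\ \le\ C_2\,n^2\min\{n,\ \delta^{-2}\log^5 n\}.$$

The bound $O(n^3)$ is given by (1)–(3). The other bounds follow from Theorems 6, 8 and 10.

## 3 Lower bounds for the HCoP polyhedron

We start with the standard factorization lemma [4,21].

**Lemma 3** *Suppose that an instance has a $\delta$-accurate formulation of size $s$. Then there are vectors $u(W)\in\mathbb R_+^{s+1}$ for the constraints $W$ of type (3), and $v(x)\in\mathbb R_+^{s+1}$ for the solutions $x$, such that*
$$\langle u(W),v(x)\rangle=\delta+(\text{slack of }W\text{ at }x).$$

**PROOF.** Fix an extension of each solution $x$. Let $v(x)$ consist of the number 1 and the slacks of the $s$ inequalities at this extension. Constraint $W$ with right-hand side $1+\delta$ is valid for the formulation. By LP duality, its slack on the feasible set is a nonnegative constant plus a nonnegative combination of these $s$ slacks. The coefficients form $u(W)$. $\square$

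### 3.1 A pattern of incompatible allocations

Let $\mathcal S$ be a family of subsets of $[N]$. An instance *contains the pattern* $(N,\mathcal S)$ if it has distinct nodes
$$a_1,\dots,a_{2N},\quad b_1,\dots,b_N,\quad h_1,\dots,h_N,\quad g_1,\dots,g_N,\quad e_S\ (S\in\mathcal S)$$
such that all allocations $(a_i,h_k)$, $(b_j,g_\tau)$ and $(b_j,e_S)$ are valid, and the incompatible pairs among them are exactly

- $(a_i,h_k)$ and $(b_j,g_\tau)$ with $i-k>\tau$,
- $(a_i,h_k)$ and $(b_j,e_S)$ with $k\in S$.

A node $b_j$ can thus restrict the hubs $h_k$ in two ways. By using $g_\tau$ it limits the radii of all of them. By using $e_S$ it prevents those with $k\in S$ from serving any $a_i$.

For $k,t,j\in[N]$, let $W(k,t,j)$ be constraint (3) for the allocation $(a_{k+t},h_k)$ and the node $b_j$. For $S\in\mathcal S$, $\Pi\subseteq[N]$ and $\tau\in[N]$, define $x(S,\Pi,\tau)$ as follows:

- $a_{k+\tau}$ is allocated to $h_k$ for every $k\in[N]\setminus S$;
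- $b_j$ is allocated to $g_\tau$ if $j\in\Pi$, and to $e_S$ otherwise;
- all other nodes are hubs.

No two of these allocations are incompatible, so this is a solution.

**Lemma 4** *The slack of $W(k,t,j)$ at $x(S,\Pi,\tau)$ equals*

*(a) $\mathbf 1(k\in S)\,\mathbf 1(j\in\Pi)$ if $\tau=t$;*

*(b) $0$ if $\tau<t$ and $j\in\Pi$;*

*(c) $0$ if $k\in S$ and $j\notin\Pi$.*

**PROOF.** By construction, the slack is
$$1-\mathbf 1(\tau=t)\mathbf 1(k\notin S)-\mathbf 1(j\in\Pi)\mathbf 1(\tau<t)-\mathbf 1(j\notin\Pi)\mathbf 1(k\in S).\qquad\square$$

### 3.2 Formulations of full strength

**Proposition 5** *For every $\alpha\in(0,1]$ and every $N$, there is an instance with $6N$ points in the Euclidean plane that contains the pattern $(N,\{[1],\dots,[N]\})$.*

**PROOF.** Let $\beta=10+13\alpha$. We place the nodes of types $a,b,h,g,e$ close to
$$A=(5,0),\quad B=(12,0),\quad H=(0,0),\quad G=(12,5),\quad E=(12,-5),$$
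respectively. These five points have diameter 13, and $|A-H|=|B-G|=|B-E|=5$.

At these points, the allocations of the pattern are valid, since $10<\beta$ and $5+13\alpha<\beta$. They give paths of length 10 between two nodes of type $a$, and of length at most $10+10\alpha<\beta$ between two nodes of type $b$. All these inequalities, as well as $13\alpha<\beta$, are strict and survive small perturbations.

It remains to control the paths from type $a$ to type $b$. The function
$$F(a,h,z)=|a-h|+\alpha|h-z|+|z-B|$$
is smooth near $(A,H,G)$ and $(A,H,E)$, and equals $\beta$ at both points. With upper signs for $G$ and lower signs for $E$, its gradients there are
$$\nabla_aF=(1,0),\qquad\nabla_hF=-\Big(1+\tfrac{12\alpha}{13},\ \pm\tfrac{5\alpha}{13}\Big),\qquad\nabla_zF=\Big(\tfrac{12\alpha}{13},\ \pm\big(1+\tfrac{5\alpha}{13}\big)\Big).$$
The two vectors $\nabla_hF$ are linearly independent. Choose $d\in\mathbb R^2$ whose inner products with them are $-1$ and $-2N$, respectively. The vector $d'=(13/(12\alpha),0)$ has inner product 1 with both vectors $\nabla_zF$. Put
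$$a_i=A+(\varepsilon i,0),\qquad b_j=B+(\varepsilon^2j,0),\qquad h_k=H+\varepsilon k\,d,$$
$$g_\tau=G-\varepsilon(\tau+\tfrac12)\,d',\qquad e_{[\ell]}=E+\varepsilon(2N\ell-\tfrac12)\,d'.$$

The paths $a_i,h_k,g_\tau,b_j$ and $a_i,h_k,e_{[\ell]},b_j$ have lengths
$$\beta+\varepsilon\big(i-k-\tau-\tfrac12\big)+O(\varepsilon^2)\qquad\text{and}\qquad\beta+\varepsilon\big(i+2N(\ell-k)-\tfrac12\big)+O(\varepsilon^2).$$
For small $\varepsilon>0$ all nodes are distinct, and the first length exceeds $\beta$ exactly if $i-k>\tau$. Since $1\le i\le2N$, the second exceeds $\beta$ exactly if $k\le\ell$. $\square$

**Theorem 6** *Every 0-accurate formulation of the instance of Proposition 5 has size at least $N^3-1$.*

**PROOF.** Apply Lemma 3 with $\delta=0$. Associate with $(k,t,j)\in[N]^3$ the constraint $W(k,t,j)$ and the solution $x([k],\{j\},t)$. The slack of this pair is 1 by Lemma 4(a). Hence its vectors $u$ and $v$ have a common positive coordinate.

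Suppose that two different triples $(k,t,j)$ and $(k',t',j')$ share this coordinate. Then the constraint of each triple has positive slack at the solution of the other. After exchanging the triples if necessary, one of the following cases applies:

1. $j\ne j'$ and $k\le k'$;
2. $j=j'$ and $t>t'$;
3. $j=j'$, $t=t'$ and $k>k'$.

By Lemma 4(c), (b) and (a), respectively, $W(k,t,j)$ has slack 0 at $x([k'],\{j'\},t')$. This is a contradiction, so there are at least $N^3$ coordinates. $\square$

### 3.3 Formulations with a tolerance

Let $N=2^d-1$ with $d\ge2$, and identify $[N]$ with the nonzero vectors of $\mathbb F_2^d$ by binary expansion. Let $\mathcal S$ consist of the $N+1$ *parity sets*
$$\{k\in[N]:\langle k,y\rangle=1\},\qquad y\in\mathbb F_2^d.$$

**Proposition 7** *For every $\alpha\in(0,1]$, there is a metric instance with $6N+2$ nodes that contains the pattern $(N,\mathcal S)$. In this instance, every $W(k,t,j)$ defines a facet of the convex hull of the solutions.*

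**PROOF.** Let $\beta=2+3\alpha/2$ and
$$c(a_i,h_k)=1+\alpha\,\frac{N+i-k}{24N},\qquad c(h_k,g_\tau)=\frac32-\frac{N+\tau}{24N},$$
$$c(b_j,g_\tau)=c(b_j,e_S)=1,\qquad c(h_k,e_S)=2\quad\text{if }k\in S.$$
All other pairs of distinct pattern nodes have cost $5/4$. Add a node $o$ with cost $D=1/\alpha+11/8>2$ to the nodes of types $h,g,e$, and cost $D+1$ to those of types $a,b$. Costs between distinct pattern nodes lie in $[1,2]$, and their costs to $o$ differ by at most 1. Hence the triangle inequality holds. Also $\alpha(D+1)=1+19\alpha/8\le\beta$.

We determine the valid allocations $(y,z)$ with $y\ne z$. The node farthest from any pattern node is $o$.

- If $z$ has type $h$, $g$ or $e$, validity is equivalent to $c_{yz}\le\beta-\alpha D=1+\alpha/8$. This selects exactly the allocations of the pattern.
- If $z$ has type $a$ or $b$, validity requires $c_{yz}\le1-7\alpha/8$, which is impossible.
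- If $z=o$, then $2c_{yz}>4>\beta$.

The path $a_i,h_k,g_\tau,b_j$ has length $\beta+\alpha(i-k-\tau)/(24N)$. For $k\in S$, the path $a_i,h_k,e_S,b_j$ is longer than $2+2\alpha>\beta$. Every other pair of pattern allocations gives a length of at most $2(1+\alpha/8)+5\alpha/4=\beta$. So the instance contains the pattern.

The nodes of types $h,g,e$ are hubs in every solution. After eliminating the variables $x_{zz}$ by (1), the convex hull of the solutions is therefore a stable set polytope. Its graph has the pattern allocations as vertices. Two of them are adjacent if they allocate the same node or are incompatible.

The support of $W(k,t,j)$ is a clique containing $(a_{k+t},h_k)$ and all $(b_j,e_S)$ with $k\in S$. The only neighbours of $(a_{k+t},h_k)$ outside this clique have the form $(b_{j'},z)$ with $j'\ne j$, or $(a_{k+t},h_{k'})$ with $k'\ne k$. The former are not adjacent to any $(b_j,e_S)$. For the latter, choose a parity set $S$ with $k\in S$ and $k'\notin S$; then $(a_{k+t},h_{k'})$ is not adjacent to $(b_j,e_S)$. Thus the clique is maximal, and it defines a facet by Padberg [16]. $\square$

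**Theorem 8** *Let $0<\delta\le1/8$ and $T=\min\{N,\lfloor\delta^{-2}\rfloor\}$. Every $\delta$-accurate formulation of the instance of Proposition 7 has size $\Omega(N^2T/\log^2N)$, with an absolute constant.*

The slack matrix has rank $O(N^2)$, so a direct rank argument is too weak. We use nonnegativity to modify the factorization, without increasing its dimension, until all entries with $\tau<t$ are $O(\delta)$. Each of the $T$ blocks with $\tau=t$ then makes its own contribution to a determinant.

Steps 1 and 2 adapt an idea of Chan et al. [6]: a nonnegative factor is strongly biased in only a few coordinates, which a random restriction avoids. Step 3 uses the determinant potential from online learning [12,18]. The exponent of $\delta$ is the one in Alon's rank bound for perturbed identity matrices [1].

**PROOF.** Let the size be $r-1$. We may assume $r\le N^3$. Write $u(k,t,j)$ and $v(S,\Pi,\tau)$ for the vectors of Lemma 3. Their inner products are at most $1+\delta\le2$. Scale each coordinate $\rho$ so that the maximum of $v_\rho$ over these solutions is 1. If $v_\rho$ vanishes on all of them, set $u_\rho=0$ instead. Then
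$$0\le v_\rho\le1,\qquad0\le u_\rho\le2 .$$

*Step 1: averaging.* Fix $\omega=(S,\Pi,\tau)$. Let $\Pi'$ be the union of $\Pi$ and a uniformly random subset of $[N]$. Define
$$\bar v(\omega)=\mathbb E\,v(S,\Pi',\tau),\qquad v^j(\omega)=\mathbb E\big[\mathbf 1(j\in\Pi')\,v(S,\Pi',\tau)\big].$$
We always have $\langle u(k,t,j),\bar v(\omega)\rangle\le2$. Lemma 4(a) and (b) give
$$\langle u(k,t,j),\bar v(S,\Pi,t)\rangle=\delta+\mathbf 1(k\in S)\,\frac{1+\mathbf 1(j\in\Pi)}2,\tag{4}$$
$$\langle u(k,t,j),v^j(S,\Pi,\tau)\rangle\le\delta\qquad\text{for }\tau<t.\tag{5}$$

For each coordinate $\rho$, let
$$Z_\rho(\omega)=\{j\in[N]:\ v^j_\rho(\omega)<\bar v_\rho(\omega)/4\}.$$
This set is disjoint from $\Pi$, since $v^j=\bar v$ for $j\in\Pi$. Suppose that it has $z\ge1$ elements. Then $Y=|\Pi'\cap Z_\rho(\omega)|$ is binomial with parameters $z$ and $1/2$.

Writing $v_\rho$ for $v_\rho(S,\Pi',\tau)$, we have $\mathbb E[v_\rho Y]<z\bar v_\rho/4$. Hence $\mathbb E[v_\rho\mathbf 1(Y>z/3)]\le3\bar v_\rho/4$. Hoeffding's inequality now yields
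$$\bar v_\rho/4\le\mathbb E[v_\rho\mathbf 1(Y\le z/3)]\le\Pr(Y\le z/3)\le e^{-z/18}.$$
With $z_0=18\ln(128N^3)$, we obtain
$$|Z_\rho(\omega)|\le z_0\quad\text{or}\quad\bar v_\rho(\omega)\le\frac1{32N^3}.\tag{6}$$

*Step 2: restriction.* Choose $J\subseteq[N]$ by including each element independently with probability $p=1/(32z_0)$. Put
$$w_\rho(\omega)=\begin{cases}\bar v_\rho(\omega)&\text{if }Z_\rho(\omega)\cap J=\emptyset,\\0&\text{otherwise.}\end{cases}$$
For $j\in J$ we have $w(\omega)\le4v^j(\omega)$ in every coordinate. By (5),
$$0\le\langle u(k,t,j),w(S,\Pi,\tau)\rangle\le4\delta\qquad\text{for }j\in J,\ \tau<t.\tag{7}$$

Next we bound what is lost for $\tau=t$. Let
$$\Delta=\langle u(k,t,j),\ \bar v(S,\Pi,t)-w(S,\Pi,t)\rangle\ge0 .$$
If $k\notin S$, then $\Delta\le\delta\le1/8$ by (4). If $j\in\Pi$, then $j\notin Z_\rho(S,\Pi,t)$ for every $\rho$. Conditional on $j\in J$, coordinate $\rho$ is then deleted with probability at most $p\,|Z_\rho(S,\Pi,t)|$. Splitting the coordinates according to (6) gives
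$$\mathbb E_J[\Delta\mid j\in J]\le2pz_0+\frac{2r}{32N^3}\le\frac18\qquad\text{for }j\in\Pi.\tag{8}$$

Now let $S\in\mathcal S$ and $\Pi\subseteq[N]$ be uniform and independent. The functions
$$\chi_{kj}(S,\Pi)=\big(2\cdot\mathbf 1(k\in S)-1\big)\big(2\cdot\mathbf 1(j\in\Pi)-1\big)$$
are, up to sign, distinct nontrivial characters of $\mathbb F_2^d\times\mathbb F_2^N$. They are therefore orthonormal and have mean 0. Define
$$\varphi(k,t,j)=\mathbb E_{S,\Pi}\big[\chi_{kj}(S,\Pi)\,\langle u(k,t,j),w(S,\Pi,t)\rangle\big].$$

With $\bar v$ in place of $w$, this expectation would be $\frac12\cdot\frac14=\frac18$ by (4). Hence
$$\varphi(k,t,j)\ge\tfrac18-\mathbb E_{S,\Pi}[\Delta\,\mathbf 1(\chi_{kj}=1)].$$
The event $\chi_{kj}=1$ has probability $1/2$, and it implies $k\notin S$ or $j\in\Pi$. In both cases $\mathbb E_J[\Delta\mid j\in J]\le1/8$. Thus $\mathbb E_J[\varphi(k,t,j)\mid j\in J]\ge1/16$. By Jensen's inequality and linearity of expectation, we can fix $J$ such that
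$$\sum_{t=1}^T\sum_{k\in[N]}\sum_{j\in J}\varphi(k,t,j)^2\ge\frac{pN^2T}{256}.\tag{9}$$

*Step 3: the determinant.* Define the positive definite $r\times r$ matrices
$$\Lambda_0=\frac1{4r}I,\qquad\Lambda_t=\Lambda_{t-1}+\mathbb E_{S,\Pi}\big[w(S,\Pi,t)\,w(S,\Pi,t)^{\top}\big].$$
Let $u=u(k,t,j)$ with $t\le T$ and $j\in J$. We have $\|u\|^2\le4r$ and $0\le\langle u,w(S,\Pi,t)\rangle\le2$. Together with (7) and $\delta^2T\le1$, this gives
$$u^\top\Lambda_tu\le1+16\delta^2(t-1)+4\le21 .$$

Put $X_t=\Lambda_t^{-1/2}w(S,\Pi,t)$. Then $\varphi(k,t,j)=\langle\Lambda_t^{1/2}u,\ \mathbb E[\chi_{kj}X_t]\rangle$. The inequalities of Cauchy–Schwarz and Bessel imply
$$\sum_{k\in[N]}\sum_{j\in J}\varphi(k,t,j)^2\le21\sum_{k,j}\big\|\mathbb E[\chi_{kj}X_t]\big\|^2\le21\,\mathbb E\|X_t\|^2.\tag{10}$$
Let $\theta_1,\dots,\theta_r>0$ be the eigenvalues of $\Lambda_t^{-1/2}\Lambda_{t-1}\Lambda_t^{-1/2}$. Then
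$$\mathbb E\|X_t\|^2=\operatorname{tr}\big(\Lambda_t^{-1}(\Lambda_t-\Lambda_{t-1})\big)=\sum_i(1-\theta_i)\le-\sum_i\ln\theta_i=\ln\frac{\det\Lambda_t}{\det\Lambda_{t-1}}.\tag{11}$$

The right-hand sides of (11) add up to $\ln\det(4r\Lambda_T)$. Since $\|w\|^2\le r$, the mean eigenvalue of $4r\Lambda_T$ is at most $1+4rT\le5N^4$. By the arithmetic-geometric mean inequality, the sum is at most $r\ln(5N^4)$. Combining this with (9) and (10), we conclude
$$r\ge\frac{pN^2T}{256\cdot21\,\ln(5N^4)}=\Omega\Big(\frac{N^2T}{\log^2N}\Big).\qquad\square$$

Taking the largest admissible $N$ with $6N+2\le n$ gives the lower bound of Theorem 2(b). The proof uses only the constraints $W(k,t,j)$. By Proposition 7, the bound therefore persists if the tolerance is prescribed only for those constraints (3) that define facets.

## 4 A new formulation for HCoP and its size

For a hub $k$ and a node $j$, constraints (3) compare the radius used by $k$ with the radius permitted by the allocation of $j$. At a fractional point, both radii can be viewed as probability distributions, which are compared at up to $n$ thresholds. We replace these comparisons by a smaller system.

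We use polynomial fingerprints, an idea going back to Freivalds [10] and Karp and Rabin [15]. Comparing numbers through fingerprints of their prefixes is standard in communication complexity. For the relation between protocols and formulations, see Faenza et al. [8].

### 4.1 Comparing two distributions

**Lemma 9** *Let $L\ge1$ and $0<\delta<1$. There is a linear system with $O(L^5/\delta^2)$ inequalities, in additional variables and two probability vectors $\mu,\nu$ on $\{0,\dots,2^L-1\}$, with the following properties. The conditions that $\mu,\nu$ are probability vectors are not part of the system.*

*(a) If $\mu$ and $\nu$ are unit masses at $a$ and $b$ with $a<b$, the system is feasible.*

*(b) If the system is feasible for $\mu,\nu$, then for all $t\in\{0,\dots,2^L-1\}$,*
$$\mu\{a:a<t\}+\nu\{b:b>t\}\ge1-\delta .$$

**PROOF.** Choose a prime $q$ with $L^2/\delta\le q\le4L^2/\delta$. Let $a_1,\dots,a_L$ be the bits of $a$, starting with the most significant one. For $\xi\in\mathbb F_q$, define
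$$f^\xi_0(a)=0,\qquad f^\xi_\ell(a)=\xi f^\xi_{\ell-1}(a)+a_\ell\in\mathbb F_q .$$
If $a$ and $t$ differ within their first $\ell$ bits, then $f^\xi_\ell(a)-f^\xi_\ell(t)$ is a nonzero polynomial in $\xi$ of degree less than $L$. It vanishes for at most $L$ values of $\xi$.

Introduce free variables $\pi^\xi_{\ell,f}$ for $\xi,f\in\mathbb F_q$ and $0\le\ell\le L$. For all $\xi,f\in\mathbb F_q$ and $\ell\in[L]$, require
$$\pi^\xi_{0,0}=1,\qquad\pi^\xi_{L,f}=0\tag{12}$$
$$\pi^\xi_{\ell-1,f}-\pi^\xi_{\ell,\,\xi f+1}\le\mu\{a:\ f^\xi_{\ell-1}(a)=f,\ a_\ell=0\}\tag{13}$$
$$\pi^\xi_{\ell-1,f}-\pi^\xi_{\ell,\,\xi f}\le\nu\{b:\ f^\xi_{\ell-1}(b)=f,\ b_\ell=1\}\tag{14}$$
There are $2Lq^2=O(L^5/\delta^2)$ inequalities.

(a) Set $\pi^\xi_{\ell,f}=1$ if $a$ and $b$ agree in their first $\ell$ bits and $f=f^\xi_\ell(a)$. Set all other variables to 0. Then (12) holds, since $a\ne b$.

Constraints (13) and (14) need to be checked only when $\pi^\xi_{\ell-1,f}=1$. In that case $a_\ell\le b_\ell$. If $a_\ell=0$, the right-hand side of (13) is 1. Otherwise $a_\ell=b_\ell=1$, and its left-hand side is 0. Likewise, if $b_\ell=1$, the right-hand side of (14) is 1. Otherwise $a_\ell=b_\ell=0$, and its left-hand side is 0.

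(b) Fix $\xi$. For each $\ell\in[L]$, put $f=f^\xi_{\ell-1}(t)$ and take (13) if $t_\ell=1$ and (14) if $t_\ell=0$. The left-hand sides telescope, and their sum is 1 by (12).

Now average over $\xi$. Consider first the numbers that agree with $t$ in the first $\ell-1$ bits and are counted in the $\ell$-th inequality. These are the numbers whose first difference from $t$ is at bit $\ell$. Summed over $\ell$, they contribute exactly $\mu\{a:a<t\}+\nu\{b:b>t\}$. Any other number is counted in the $\ell$-th inequality for at most $L$ of the $q$ values of $\xi$. Their total contribution is at most $L\cdot L/q\le\delta$. $\square$

### 4.2 The fingerprint formulation

For $(i,k)\in VA$ and $(j,m)\in VA$, define
$$\mathrm{rk}_k(i)=|\{i':\ (i',k)\in VA,\ c_{i'k}\le c_{ik}\}|,$$
$$\mathrm{cap}_k(j,m)=|\{i':\ (i',k)\in VA,\ c_{i'k}+\alpha c_{km}+c_{jm}\le\beta\}|.$$
Both sets consist of the valid nodes for $k$ up to some cost threshold. Hence
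$$c_{ik}+\alpha c_{km}+c_{jm}\le\beta\iff\mathrm{rk}_k(i)\le\mathrm{cap}_k(j,m).\tag{15}$$

We use continuous variables $y_{kr}$, $0\le r\le n$, to select the rank of the radius of $k$. Let $\mu_k$ put mass $y_{kr}$ on $2r$. Let $\nu_{kj}$ put mass $x_{jm}$ on $2\,\mathrm{cap}_k(j,m)+1$ for each valid $(j,m)$, where masses on the same number are added. Put $L=\lceil\log_2(2n+2)\rceil$.

**HCoP-F($\delta$):** minimize $\sum_kx_{kk}$ over binary $x$ and continuous $y,\pi$ subject to (1), (2) and
$$\sum_{r=0}^ny_{kr}=1,\qquad y_{kr}\ge0\qquad\forall\,k,r\tag{16}$$
$$x_{ik}\le\sum_{r\ge\mathrm{rk}_k(i)}y_{kr}\qquad\forall\,(i,k)\in VA\tag{17}$$
$$\text{a separate copy of (12)–(14) for }(\mu_k,\nu_{kj})\qquad\forall\,k,j\tag{18}$$

**Theorem 10** *For every instance and every $0<\delta<1$, the LP relaxation of HCoP-F($\delta$) is a $\delta$-accurate formulation of size $O(n^2\delta^{-2}\log^5n)$.*

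**PROOF.** Constraints (2), (16) and (17) contribute $O(n^2)$ inequalities, and (18) consists of $n^2$ systems from Lemma 9. This gives the size. By (1), (2) and (16), all $\mu_k$ and $\nu_{kj}$ are probability vectors.

Let $x$ be a solution. Let $r_k$ be the largest value $\mathrm{rk}_k(i)$ of a node $i$ allocated to $k$, with $r_k=0$ if $k$ is not a hub. Set $y_{kr}=\mathbf 1(r=r_k)$. Then (16) and (17) hold. If $j$ is allocated to $m$, then $r_k\le\mathrm{cap}_k(j,m)$ by (15). Hence Lemma 9(a) applies to every system in (18), and $x$ extends to a feasible point.

Conversely, take any feasible point of the relaxation, a pair $(i,k)\in VA$ and a node $j\ne i$. Put $t=2\,\mathrm{rk}_k(i)$. By (17) and (15),
$$\mu_k\{a:a<t\}\le1-x_{ik},\qquad\nu_{kj}\{b:b>t\}=1-\sum_{m\in M(i,k,j)}x_{jm}.$$
Lemma 9(b) now gives $x_{ik}+\sum_{m\in M(i,k,j)}x_{jm}\le1+\delta$. $\square$

This completes the proof of Theorem 2. If $z$ is the LP bound of HCoP-W2 on the number of hubs, then by Proposition 1 the LP bound of HCoP-F($\delta$) is at least $z-\delta(n-z)$.

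## 5 Conclusion and Outlook

In the worst case, the cubic size of HCoP-W2 cannot be reduced by more than a constant factor without weakening its relaxation, even for planar instances. In particular, no strengthening of the radius model by $o(n^3)$ inequalities dominates HCoP-W2 on all instances. For general metric costs and fixed $0<\gamma<1$, the best tolerance that can be guaranteed with $n^{2+\gamma}$ inequalities is $n^{-\gamma/2}$, up to polylogarithmic factors.

These results concern the number of inequalities, not the number of nonzero coefficients or the running time. The savings of HCoP-F($\delta$) are asymptotic, and we claim no computational advantage on the usual benchmarks.

Three questions remain besides the logarithmic gap. The first is whether planar instances admit a better trade-off for $\delta>0$. The second is whether cubic size is already needed to imply the unaggregated constraints $x_{ik}+x_{jm}\le1$. The third is whether it is needed to match the LP bound of HCoP-W2 only for objectives $\sum_kf_kx_{kk}$ with hub set-up costs $f_k\ge0$.
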